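# Online Gradient Descent for the Maximum Correntropy Criterion at a Fixed Scale: Minimax Rates and Their Exact Range

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study online gradient descent with the correntropy-induced loss in a reproducing kernel Hilbert space (RKHS). The known rates for this algorithm require bounded responses and a scale σ that grows polynomially with the sample size $T$, so that the method becomes a small perturbation of least squares. We analyze the same algorithm at a fixed scale, where it remains nonconvex. Let the regularity exponent satisfy $1/2\le r\le1$. For every $\sigma>0$ and every symmetric unimodal noise law, with no moment assumption, the last iterate has mean squared error $O((T^{-1}+\nu^2)^{2r/(2r+1)})$, where ν bounds the probability that an adaptive adversary replaces a response. For $1/2<r\le 1$ and uncorrupted data we also obtain capacity-dependent rates. All these rates are minimax optimal. The range of $r$ is exact. For $r>1$ the best worst-case rate of the last iterate is $T^{-2/3}$. For $r<1/2$ its worst-case error does not tend to zero, even without noise.

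**Keywords:** correntropy; online algorithm; fixed scale; heavy-tailed noise; minimax rate; reproducing kernel Hilbert spaces

## 1. Introduction

Least squares regression is unreliable when the noise is heavy-tailed or some responses are corrupted. The maximum correntropy criterion (MCC) [3,4] addresses this with a bounded loss, under which a very large residual has almost no influence. A scale parameter σ determines which residuals count as large.

Let $X$ have distribution $\rho_{\mathcal X}$ on a compact metric space $\mathcal X$, and consider the model
$$Y=f_\rho(X)+\epsilon, \tag{1}$$
where the noise ε is independent of $X$ and need not be integrable. Let $K$ be a Mercer kernel with $K(x,x)\le1$, let $(\mathcal H_K,\|\cdot\|_K)$ be its RKHS, and write $K_x=K(x,\cdot)$. The correntropy-induced loss of a residual $u$ is $\sigma^2(1-e^{-u^2/2\sigma^2})$, and its derivative is
$$\psi(u)=u\,e^{-u^2/2\sigma^2}.$$

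**Definition 1.** *Given observations $\{(x_t,y_t)\}_{t=1}^T$ and a step size $0<\eta\le1$, online gradient descent for MCC starts at $f_1=0$ and sets*
$$f_{t+1}=f_t-\eta\,\psi(f_t(x_t)-y_t)K_{x_t}. \tag{2}$$

For bounded responses and a target of regularity $r>0$, Wang and Hu [1] bounded the mean squared error of $f_{T+1}$ by
$$C\max\big\{T^{-\frac{2r}{2r+1}}\log T,\ T^{\frac5{2r+1}}\sigma^{-4}\big\}. \tag{3}$$
Guo, Christmann and Shi [2] replaced the 5 in the exponent by 4 and added capacity-dependent rates in $\mathcal H_K$. Both analyses treat (2) as a perturbation of online least squares [6], and both require σ to grow like a power of $T$. In that regime every residual receives a weight tending to one. These results therefore do not explain the robustness for which MCC is used.

In this paper σ is fixed and the iteration (2) is unchanged, with no projection or special initialization. We prove that it converges at the minimax rate without moment assumptions, and we determine exactly the regularities for which it does so. The proof shows that the iterates stay in a bounded set, enter a small neighborhood of $f_\rho$ in bounded time, and then decay as fast as the linearized iteration.

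## 2. Preliminaries and Main Results

We replace $\mathcal X$ by the support of $\rho_{\mathcal X}$, and write $\|\cdot\|_\rho$ and $\|\cdot\|_1$ for the norms of $L^2_{\rho_{\mathcal X}}$ and $L^1_{\rho_{\mathcal X}}$. The integral operator $Lq=\int q(x)K_x\,d\rho_{\mathcal X}$ is positive, and its eigenvalues satisfy $\sum_k\lambda_k\le1$. For $f\in\mathcal H_K$ and $q\in L^2_{\rho_{\mathcal X}}$,
$$\|L^{1/2}f\|_K=\|f\|_\rho\le\|f\|_\infty\le\|f\|_K,\qquad \|Lq\|_K=\|L^{1/2}q\|_\rho\le\|q\|_1. \tag{4}$$
As in [1], we assume the *source condition*
$$f_\rho=L^rg,\qquad \|g\|_\rho\le B. \tag{5}$$

Put $h(u)=\mathbb E\,\psi(u-\epsilon)$ and $R=B+5\sigma+1$. Our *noise condition* is that, for some $\mu>0$,
$$u\,h(u)\ge\mu u^2\qquad\text{for }|u|\le R. \tag{6}$$
A condition of this type was used in finite dimensions by Mei, Bai and Montanari [7]. By Lemma A4, it holds **for every $\sigma>0$** if the noise is symmetric and unimodal. This includes the Gaussian, Student, Cauchy and symmetric stable laws and all their mixtures. For an arbitrary symmetric law, (6) holds once σ exceeds a constant independent of $T$.

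We also allow corrupted responses. Let $(x_t,\epsilon_t,y_t)$ be adapted to a filtration $(\mathcal F_t)$, where $(x_t,\epsilon_t)$ is a copy of $(X,\epsilon)$ independent of $\mathcal F_{t-1}$. We assume that, for some $\nu\in[0,1]$,
$$\mathbb P\big(y_t\ne f_\rho(x_t)+\epsilon_t\mid\mathcal F_{t-1}\big)\le\nu. \tag{7}$$
An adversary may thus inspect the past and the current observation before choosing whether and how to change the response. The case $\nu=0$ is ordinary sampling.

**Theorem 1.** *Fix $\sigma>0$ and assume (5)–(7) with $\frac12\le r\le1$. Take $\eta=T^{-1}\min\{T,\nu^{-2}\}^{\frac1{2r+1}}$. Then for every $T\ge1$,*
$$\mathbb E\|f_{T+1}-f_\rho\|_\rho^2\le C\big(T^{-1}+\nu^2\big)^{\frac{2r}{2r+1}},\qquad
\mathbb E\|f_{T+1}-f_\rho\|_K^2\le C\big(T^{-1}+\nu^2\big)^{\frac{2r-1}{2r+1}},$$
*where $C$ depends only on $r,B,\sigma,\mu$.*

For $\nu\le T^{-1/2}$ the step size is $T^{-2r/(2r+1)}$, exactly as in [1]. Faster rates are possible under the *effective dimension condition*
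$$\operatorname{Tr}\big(L(L+\lambda I)^{-1}\big)\le C_s\lambda^{-s}\quad\text{for all }\lambda>0,\qquad 0<s\le1. \tag{8}$$
Let $\bar f_T$ be the average of the iterates $f_{t+1}$ over $T/2<t\le T$.

**Theorem 2.** *Fix $\sigma>0$. Assume (5), (6) and (8) with $\frac12<r\le1$, symmetric noise and $\nu=0$. Take $\eta=T^{\frac1{2r+s}-1}$. Then for every $T\ge1$,*
$$\mathbb E\|\bar f_T-f_\rho\|_\rho^2\le CT^{-\frac{2r}{2r+s}},\qquad
\mathbb E\|f_{T+1}-f_\rho\|_K^2\le CT^{-\frac{2r-1}{2r+s}},$$
*where $C$ depends only on $r,B,\sigma,\mu,s,C_s$.*

The range of $r$ in Theorem 1 cannot be enlarged. Take $\nu=0$ and the linear kernel on the unit ball of $\mathbb R^3$. For a given noise law, let $\mathcal R_T(\eta)$ be the supremum of $\mathbb E\|f_{T+1}-f_\rho\|_\rho^2$ over all marginals and targets that satisfy (5) with $B=1$ and $|f_\rho(X)|\le1$.

**Theorem 3.** *Fix $\sigma>0$ and $r\notin[\frac12,1]$. There are $c,\tau_*>0$, depending only on $r$ and σ, such that the following hold for all $T\ge1$ and $0<\eta\le1$.*

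*(a) If $0<r<\frac12$ and $\epsilon=0$, then $\mathcal R_T(\eta)\ge c$. If moreover $\eta T\ge\tau_*$, then*
$$\mathcal R_T(\eta)\ge c\,(\eta T)^{1-2r}(\log \eta T)^{-\frac4{1-2r}}.$$

*(b) If $r>1$ and $\epsilon\sim N(0,1)$, then $\mathcal R_T(\eta)\ge cT^{-2/3}$.*

Both noise laws satisfy (6). The bound in (b) is attained by applying Theorem 1 with $r=1$.

**Remark 1.** To reach the rate $T^{-2r/(2r+1)}\log T$, the bound (3) needs $\sigma\ge T^{\frac{2r+5}{4(2r+1)}}$, and [2] needs $\sigma\ge T^{\frac{r+2}{2(2r+1)}}$. At $r=1$ these thresholds are $T^{7/12}$ and $T^{1/2}$. Theorem 1 needs neither a growing scale nor bounded responses, and it has no logarithm. The $\mathcal H_K$ rate of Theorem 2 was obtained in [2] for bounded responses, $\operatorname{Tr}(L^s)<\infty$ and $\sigma\ge T^{\frac{r+2}{2(2r+s)}}$. The batch analysis [5] also uses a growing scale.

With a growing scale, [1,2] cover all $r>0$ and bounded noise that is skewed or depends on the input. Our theorems do not contain those cases. At a fixed scale, the restriction on $r$ is forced by Theorem 3. A centering condition is also needed, because if $h(0)\ne0$ then $f_\rho$ is in general not a stationary point of the expected loss.

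**Remark 2.** The rates in Theorems 1 and 2 are minimax optimal over the kernels and distributions they cover, already for Gaussian noise. Lemma A5 verifies this by standard arguments [8,9]. For the least squares loss, optimal rates without logarithms are known for averaged iterates [14] and for decaying step sizes [15]. Batch minimax theory for corrupted nonparametric regression is developed in [16,17].

**Remark 3.** Earlier fixed-scale results are of a different kind. Feng and Ying [10] study the global empirical minimizer of the correntropy loss, and Wen, Betken and Koolen [11] study a regularized minimizer of the Cauchy loss. Bai, Christmann and Shi [12] analyze a projected and truncated stochastic gradient method. For the correntropy loss, they confine responses and predictions to a range where the loss is strongly convex. Pesme and Flammarion [13] treat the convex absolute loss in finite dimensions. In our setting the individual losses can be nonconvex in every neighborhood of $f_\rho$, and there is no spectral gap.

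**Remark 4.** A growing scale is harmful under corruption. Take $r\ge\frac12$, $\nu=T^{-1/2}$, $\eta=T^{-2r/(2r+1)}$ and $f_\rho=\epsilon=0$. Let a point $x^*$ have mass $1/(\eta T)\ge\nu$, with $K(x^*,x^*)=1$ and $K=0$ elsewhere. With total probability ν per round, the adversary replaces a response at $x^*$ by $f_t(x^*)+\sigma$. Then $z_t=f_t(x^*)\ge0$ satisfies
$$\mathbb Ez_{t+1}\ge(1-1/T)\,\mathbb Ez_t+\eta\nu\sigma e^{-1/2}.$$
Hence $\mathbb Ez_{T+1}\ge c\sigma\nu\eta T$, and the mean squared error is at least $c^2\sigma^2T^{-2r/(2r+1)}$ for an absolute constant $c$. With this step size, only a bounded σ can give the optimal rate.

The constants in our upper bounds are not optimized, and they grow quickly as σ decreases. The examples for Theorem 3 depend on $T$ and η, as is usual for worst-case bounds.

## 3. Proofs of Main Results

Several devices below come from the analysis of the Navier–Stokes equations: subtraction of the linear noise process [18], time-weighted norms in the manner of Fujita and Kato [19], and, at $r=\frac12$, an analogue of the two-dimensional enstrophy estimate. The proof of Theorem 2 uses the resampling idea of Efron and Stein [20].

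Constants $C,c$ and thresholds $\tau_*$ depend only on the parameters listed in the theorem being proved. We write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$.

We have $|\psi|\le\sigma$, $|\psi'|\le1$ and $|\psi''|\le2/\sigma$, and $h$ inherits these bounds. Condition (6) gives $h(0)=0$ and $a:=h'(0)\in[\mu,1]$. Thus $\Delta(u):=au-h(u)$ satisfies
$$|\Delta(u)|\le u^2/\sigma,\qquad|\Delta'(u)|\le2|u|/\sigma,\qquad\text{and}\quad|\Delta(u)|\le|u|\ \text{ if }|u|\le R. \tag{9}$$
Set
$$\tau=\eta T,\quad \tau_j=1+\eta j,\quad \alpha=r-\tfrac12,\quad\gamma=\tfrac23\alpha,\quad P=I-a\eta L,$$
and define Hilbert norms on $\mathcal H_K$ by $\|f\|_{(w)}^2=\|f\|_K^2+w\|f\|_\rho^2$.

Let $e_t=f_t-f_\rho$ and $\psi_t=\psi(f_t(x_t)-y_t)$. Then
$$e_{t+1}=e_t-\eta Lh(e_t)+\eta(\xi_t+b_t),$$
where $\xi_t=\mathbb E_{t-1}[\psi_tK_{x_t}]-\psi_tK_{x_t}$ and $b_t=Lh(e_t)-\mathbb E_{t-1}[\psi_tK_{x_t}]$. By (7), $\|b_t\|_K\le2\sigma\nu$. We split $e_t=n_t+d_t$, with $n_1=0$, $d_1=-f_\rho$ and
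$$n_{t+1}=Pn_t+\eta(\xi_t+b_t),\qquad d_{t+1}=Pd_t+\eta L\Delta(e_t). \tag{10}$$
For $r\ge\frac12$, the bound $|\psi|\le\sigma$ gives the crude estimate
$$\|e_t\|_K\le B+\sigma\tau,\qquad t\le T+1. \tag{11}$$

Until the end of the proof of Theorem 1, we assume (5)–(7), $\frac12\le r\le1$, and
$$\tau\ge1,\qquad\eta\le\tau^{-2r},\qquad\nu\le\tau^{-r-1/2}. \tag{12}$$
In particular, $\eta\tau\le\tau^{-2\alpha}\le1$ and $\nu\tau\le\tau^{-\alpha}\le1$. We first show that the iterates stay in the region where (6) applies.

**Lemma 1.** *With probability at least $1-e^{-c/\eta}$,*
$$\max_{t\le T+1}\|e_t\|_K\le R,\qquad \eta\sum_{t=1}^T\|e_t\|_\rho^2\le Q:=R^2/\mu. \tag{13}$$

**Proof.** With $U_t=-\psi_te_t(x_t)$, we have $\|e_{t+1}\|_K^2\le\|e_t\|_K^2+2\eta U_t+\eta^2\sigma^2$. Let $I_t$ be the indicator of $\{\|e_t\|_K\le R\}$. When $I_t=1$,
$$|U_t|\le\sigma R,\qquad \mathbb E_{t-1}U_t\le-\mu\|e_t\|_\rho^2+2\sigma R\nu,\qquad \mathbb E_{t-1}U_t^2\le\sigma^2\|e_t\|_\rho^2.$$
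Put $\theta=\min\{1/(\sigma R),\mu/(2\sigma^2)\}$ and
$$S_t=\sum_{j\le t}I_j\big(U_j+\tfrac\mu2\|e_j\|_\rho^2-2\sigma R\nu\big).$$
Since $e^z\le1+z+z^2$ for $z\le1$, the process $e^{\theta S_t}$ is a supermartingale. By the maximal inequality, $\max_tS_t\le1/(2\eta)$ with probability at least $1-e^{-\theta/(2\eta)}$. On this event, if $I_1=\dots=I_t=1$, then
$$\|e_{t+1}\|_K^2+\mu\eta\sum_{j\le t}\|e_j\|_\rho^2\le B^2+1+4\sigma R\nu\tau+\sigma^2\eta\tau\le R^2.$$
The last step uses $R^2-4\sigma R\ge(B+\sigma+1)^2$. Since $I_1=1$, induction gives (13). □

**Lemma 2.** *For $p\ge2$ and $t\le T+1$, we have $\mathbb E\|n_t\|_{(\tau)}^p\le C_p\tau^{-p\alpha}$. If $\alpha>0$ and $\tau\ge\tau_*$, then for every $p$, with probability at least $1-C_p\eta^p$,*
$$\max_{t\le T+1}\|n_t\|_{(\tau)}\le\tau^{-\gamma}. \tag{14}$$

**Proof.** Let $m_t=\eta\sum_{j<t}P^{t-1-j}\xi_j$. By Lemma A1,
$$\|n_t-m_t\|_{(\tau)}\le C\nu\eta\sum_{l<T}\big(1+\sqrt{\tau/\tau_l}\big)\le C\nu\tau\le C\tau^{-\alpha}.$$
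The summands of $m_t$ are martingale differences with $(\tau)$-norm at most $C\eta\sqrt\tau$. Their conditional second moments add up to at most
$$\eta^2\sigma^2\sum_{l<T}\sum_k\lambda_k(1+\tau\lambda_k)(1-a\eta\lambda_k)^{2l}\le\sigma^2(1+a^{-1})\eta\tau.$$
Lemma A3 gives $\mathbb E\|m_t\|_{(\tau)}^p\le C_p(\eta\tau)^{p/2}$, which proves the first claim.

For large τ we have $C\tau^{-\alpha}\le\tau^{-\gamma}/2$. Then (14) fails with probability at most $C_qT(\eta\tau^{1+2\gamma})^{q/2}$, for any $q\ge2$. Since $T\le\eta^{-2}$, $\tau\le\eta^{-1/(1+2\alpha)}$ and $\gamma<\alpha$, a large $q$ gives the second claim. □

The main step is a pathwise estimate of the nonlinear part $d_t$.

**Proposition 1.** *Let $\frac12<r\le1$ and $\tau\ge\tau_*$. Whenever (13) and (14) hold,*
$$\|P^kd_{T+1}\|_{(\tau+\eta k)}\le C(\tau+\eta k)^{-\alpha}\qquad\text{for all }k\ge0. \tag{15}$$

**Proof.** *Step 1: entering a small ball.* Fix $\delta>0$. We show that there is a constant $C_\delta$ such that, for large τ, some $t_0\le T$ satisfies
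$$\eta t_0\le C_\delta,\qquad\|d_{t_0}\|_K\le\delta,\qquad d_{t_0}=L^rg'\ \text{ with }\|g'\|_\rho\le C_\delta. \tag{16}$$
By (10),
$$d_t=-P^{t-1}f_\rho+Lv_t,\qquad v_t=\eta\sum_{j<t}P^{t-1-j}\Delta(e_j),$$
and (9) gives $\|v_t\|_\rho\le\eta\sum_{j<t}\|e_j\|_\rho$. Take the $\mathcal H_K$ inner product with $d_t$ and use the interpolation inequality $\|L^\alpha d\|_K\le\|d\|_\rho^{2\alpha}\|d\|_K^{1-2\alpha}$. This yields
$$\|d_t\|_K^2\le B\|d_t\|_\rho^{2\alpha}\|d_t\|_K^{1-2\alpha}+\|d_t\|_\rho\|v_t\|_\rho. \tag{17}$$

Let $A\ge2$ be an integer, let $m=\lceil1/\eta\rceil$, and suppose $\tau\ge2A^A$. By (13), one of the $A$ disjoint intervals $(A^im,A^{i+1}m]$, $0\le i<A$, contributes at most $Q/A$ to $\eta\sum_t\|e_t\|_\rho^2$. For this interval put $\ell=\eta mA^{i+1}\in[A,2A^A]$. The interval contains at least $\ell/(2\eta)$ integers, so one of them, $t_0$, satisfies $\|e_{t_0}\|_\rho^2\le2Q/(A\ell)$.

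Apply the Cauchy–Schwarz inequality separately before and within this interval. Using also $\|n_{t_0}\|_\rho\le\tau^{-1/2}$, we obtain for large τ
$$\|v_{t_0}\|_\rho\le2\sqrt{Q\ell/A},\qquad\|d_{t_0}\|_\rho\le3\sqrt{Q/(A\ell)}.$$
Since $\|d_{t_0}\|_K\le R+1$, (17) gives $\|d_{t_0}\|_K^2\le CA^{-2\alpha}+6Q/A$. Choose $A$ so that this is at most $\delta^2$. Then (16) holds with $g'=-P^{t_0-1}g+L^{1-r}v_{t_0}$, where we use $r\le1$.

*Step 2: a quadratic inequality.* Put $J=T+1-t_0$ and $Y_j=\|e_{t_0+j}\|_{(\tau_j)}$ for $0\le j\le J$. By (4) and (9), the function $\Delta_i=\Delta(e_{t_0+i})$ satisfies
$$\|\Delta_i\|_\rho\le\sigma^{-1}Y_i^2\tau_i^{-1/2},\qquad\|L^{1/2}\Delta_i\|_\rho\le\sigma^{-1}Y_i^2\tau_i^{-1}.$$
Lemma A1 therefore gives
$$\|P^lL\Delta_i\|_K\le C(\tau_l\tau_i)^{-1/2}Y_i^2,\qquad\|P^lL\Delta_i\|_\rho\le C\min\{\tau_l^{-1}\tau_i^{-1/2},\tau_l^{-1/2}\tau_i^{-1}\}Y_i^2.$$
If $i+l=j-1$, then $\max\{\tau_i,\tau_l\}\ge\tau_j/2$. Hence for every $j>i$,
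$$\|P^{j-1-i}L\Delta_i\|_{(\tau_j)}\le C_1(\tau_{j-1-i}\tau_i)^{-1/2}Y_i^2. \tag{18}$$
Lemma A1 and (16) also give $\|P^jd_{t_0}\|_{(\tau_j)}\le\min\{C_1\delta,C_2\tau_j^{-\alpha}\}$. Here $C_1\ge1$ can be chosen independently of δ, while $C_2$ depends on δ. Iterating (10) from $t_0$ and using (14) with $\tau_j\le2\tau$, we get
$$Y_j\le\min\{C_1\delta,C_2\tau_j^{-\alpha}\}+\sqrt2\,\tau^{-\gamma}+C_1\eta\sum_{i<j}(\tau_{j-1-i}\tau_i)^{-1/2}Y_i^2. \tag{19}$$

*Step 3: decay.* Let $C_0\ge1$ be a valid constant in Lemma A2(a) for both $\beta=\beta'=0$ and $\beta=\beta'=\gamma$. Fix $\delta=1/(9C_0C_1^2)$, and take τ so large that $\sqrt2\tau^{-\gamma}\le C_1\delta$. Induction in (19) gives $Y_j\le3C_1\delta$, because $C_1C_0(3C_1\delta)^2=C_1\delta$.

Next insert $Y_i^2\le3C_1\delta Y_i$ and $\sqrt2\tau^{-\gamma}\le2\tau_j^{-\gamma}$ into (19). Since $3C_0C_1^2\delta=1/3$, a second induction gives $Y_j\le2(C_2+2)\tau_j^{-\gamma}$.

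Finally,
$$P^kd_{T+1}=P^{J+k}d_{t_0}+\eta\sum_{i<J}P^{J+k-1-i}L\Delta_i.$$
Apply (18) and Lemma A2(a) with $\beta=\alpha$ and $\beta'=2\gamma>\alpha$. The result is $\|P^kd_{T+1}\|_{(\tau_{J+k})}\le C\tau_{J+k}^{-\alpha}$. For large τ we have $\tau_{J+k}\ge(\tau+\eta k)/2$, and (15) follows. □

**Proposition 2.** *For $\frac12\le r\le1$, under (12), $\mathbb E\|e_{T+1}\|_{(\tau)}^2\le C\tau^{-2\alpha}$.*

**Proof.** By (11), $\|e_{T+1}\|_{(\tau)}^2\le C\tau^3$. This settles the case $\tau\le\tau_*$. Since $\eta\le1/\tau$, it also lets us discard any event of probability $O(\eta^4)$. For $r>\frac12$, the claim now follows from Lemmas 1 and 2 and Proposition 1 with $k=0$.

Let $r=\frac12$, and work on the event (13). There $\|e_{T+1}\|_K\le R$, so only the $L^2$ norm remains to be bounded. In an eigenbasis of $L$, (10) expresses the $k$th coordinate of $d_{t+1}$ as a convex combination of those of $d_t$ and $\Delta(e_t)/a$, with weight $a\eta\lambda_k$ on the latter. Convexity, (4) and (9) give
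$$\|d_{t+1}\|_\rho^2\le\|d_t\|_\rho^2+\frac\eta a\|L^{1/2}\Delta(e_t)\|_\rho^2\le\|d_t\|_\rho^2+C\eta\|e_t\|_\rho^4.$$
Either $\|e_t\|_\rho\le2\|d_t\|_\rho$ or $\|e_t\|_\rho\le2\|n_t\|_\rho$, so
$$\|e_t\|_\rho^4\le4\|e_t\|_\rho^2\|d_t\|_\rho^2+16\|n_t\|_\rho^4.$$
By Gronwall's inequality and (13), for every $t\le T$,
$$\|d_{T+1}\|_\rho^2\le e^{CQ}\Big(\|d_t\|_\rho^2+C\eta\sum_{j\le T}\|n_j\|_\rho^4\Big).$$
Averaging over $t$ and using (13) again,
$$\|d_{T+1}\|_\rho^2\le C\Big(\tau^{-1}+\frac1T\sum_{t\le T}\|n_t\|_\rho^2+\eta\sum_{t\le T}\|n_t\|_\rho^4\Big).$$
Lemma 2 gives $\mathbb E\|n_t\|_\rho^p\le C_p\tau^{-p/2}$. Thus the right side and $\|n_{T+1}\|_\rho^2$ both have expectation $O(1/\tau)$. □

**Proof of Theorem 1.** The chosen step size gives $\tau=\min\{T,\nu^{-2}\}^{1/(2r+1)}$, so (12) holds. Proposition 2 bounds the two errors by $C\tau^{-2r}$ and $C\tau^{1-2r}$. □

We now work under the assumptions of Theorem 2, so that $\tau=T^{1/(2r+s)}$ and $\eta\tau^s=\tau^{-2\alpha}$. For $s<1$ this step size violates (12), and the preceding estimates no longer control the nonlinear effect of the noise. We use symmetry to cancel that effect in the mean.

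By Lemma A1, $(1+\tau_l\lambda)^2(1-a\eta\lambda)^{2l}\le C$ for $0\le\lambda\le1$. Together with (8), this gives
$$\sup_x\|P^lK_x\|_{(\tau_l)}^2\le C,\qquad\int\|P^lK_x\|_{(\tau_l)}^2d\rho_{\mathcal X}\le C\sum_k\frac{\lambda_k}{1+\tau_l\lambda_k}\le C\tau_l^{s-1}. \tag{20}$$
Let π be truncation to $[-\omega,\omega]$, where $\omega=(\log\tau)^{-2}$. For the analysis only, define a Markov chain in $\mathcal H_K$ by
$$u_{j+1}=Pu_j+a\eta L\pi(u_j)-\eta\,\psi\big(\pi(u_j(x))-\epsilon\big)K_x, \tag{21}$$
with a fresh pair $(x,\epsilon)$ at each step. While $\|u_j\|_K\le\omega$, this is the recursion satisfied by $e_t$.

**Lemma 3.** *Let $\tau\ge\tau_*$ and $0\le\beta\le\frac12$. Let $u_j,u_j'$ solve (21) with the same data, from possibly random starting points independent of those data, and put $v_j=u_j-u_j'$. If $\mathbb E\|P^jv_0\|_{(\tau_j)}^2\le A^2\tau_j^{-2\beta}$ for all $j\le T$, then $\mathbb E\|v_j\|_{(\tau_j)}^2\le4A^2\tau_j^{-2\beta}$ for all $j\le T$.*

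**Proof.** We have $v_{i+1}=Pv_i+\eta Lq_i+\eta\zeta_i$. Here $q_i=\Delta(\pi(u_i))-\Delta(\pi(u_i'))$ satisfies $|q_i|\le2\omega|v_i|/\sigma$ by (9). The martingale difference $\zeta_i$ is the centered version of a vector $c_iK_x$ with $|c_i|\le|v_i(x)|$.

Put $X_j^2=\mathbb E\|v_j\|_{(\tau_j)}^2$, and let $i+l=j-1$. Lemma A1 gives
$$\big(\mathbb E\|P^lLq_i\|_{(\tau_j)}^2\big)^{1/2}\le C\omega\,\tau_j^{1/2}\tau_l^{-1}\tau_i^{-1/2}X_i.$$
The two bounds in (20) give
$$\mathbb E\|P^l\zeta_i\|_{(\tau_j)}^2\le\frac{\tau_j}{\tau_l}\,\mathbb E\int v_i(x)^2\|P^lK_x\|_{(\tau_l)}^2d\rho_{\mathcal X}\le C\frac{\tau_j}{\tau_l}\min\{\tau_i^{-1},\tau_l^{s-1}\}X_i^2\le C\frac{\tau_j^s}{\tau_l}X_i^2.$$
Suppose that $X_i\le2A\tau_i^{-\beta}$ for $i<j$. Sum the drift terms by the triangle inequality and the martingale terms by orthogonality. Lemma A2(b) then gives
$$X_j\le A\tau_j^{-\beta}\Big(1+C\omega\log\tau+C\sqrt{\eta\tau^s\log\tau}\Big).$$
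The bracket is at most 2 for large τ, which closes the induction. □

**Proof of Theorem 2.** By (11), we may assume that $T$ is large.

*Step 1: fluctuations of the auxiliary chain.* Fix $u_0=u$, and let $\Phi_j(u)=\mathbb E[u_j\mid u_0=u]$. Let $G$ be one iterate or an average of iterates, and let $\mathcal G_i$ be generated by the first $i$ data pairs. Then
$$G-\mathbb EG=\sum_iD_i,\qquad D_i=\mathbb E[G-G^{(i)}\mid\mathcal G_i],$$
where $G^{(i)}$ is computed with the $i$th pair replaced by an independent copy. The $D_i$ are martingale differences.

Just after step $i$, the two chains differ by $v_0=\eta(c'K_{x'}-cK_x)$, with $|c|,|c'|\le\sigma$. Apply Lemma 3 conditionally on $\mathcal G_{i-1}$, using (20) and $\beta=(1-s)/2$. After $j$ further steps,
$$\mathbb E\big[\|v_j\|_K^2+\tau_j\|v_j\|_\rho^2\mid\mathcal G_{i-1}\big]\le C\eta^2\tau_j^{s-1}. \tag{22}$$

If $G$ is one iterate, (22) gives $\sum_i\mathbb E[\|D_i\|_K^2\mid\mathcal G_{i-1}]\le C\eta\tau^s$. Lemma 3 with $\beta=0$, applied conditionally on $\mathcal G_i$, gives $\|D_i\|_K\le C\eta$. By Lemma A3,
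$$\mathbb E\|u_j-\Phi_j(u)\|_K^p\le C_p\tau^{-p\alpha},\qquad j\le T. \tag{23}$$

If $G$ averages $\lceil T/2\rceil$ distinct iterates with indices at most $T$, then (22) gives
$$(\mathbb E\|D_i\|_\rho^2)^{1/2}\le CT^{-1}\eta\sum_{j\le T}\tau_j^{s/2-1}\le C\tau^{s/2}/T.$$
Therefore
$$\mathbb E\|G-\mathbb EG\|_\rho^2\le C\tau^s/T=C\tau^{-2r}. \tag{24}$$
Both (23) and (24) are uniform in $u$.

*Step 2: the initial phase.* Let $T'=\lfloor\frac14\eta^{-1-1/(2r)}\rfloor$ and $\tau'=\eta T'$. Then $T'\le T/4$, the quantity $\tau'$ grows like a positive power of $T$, and (12) holds at horizon $T'$. Write $d=d_{T'+1}$ and $n=n_{T'+1}$. Lemmas 1 and 2 and Proposition 1 give an event $\Omega\in\mathcal F_{T'}$, whose complement has probability $O(T^{-p})$ for every $p$, on which
$$\|d+n\|_K\le C\tau'^{-\gamma},\qquad\|P^jd\|_{(\tau_j)}\le C\tau_j^{-\alpha}\quad(j\ge0).$$
Since $\nu=0$, (20) also gives $\mathbb E\|n\|_K^2\le C\eta^2\sum_{l<T}\tau_l^{s-1}\le C\tau^{-2\alpha}$.

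*Step 3: the mean.* The map (21) changes sign under $(u_j,\epsilon)\mapsto(-u_j,-\epsilon)$. As the noise is symmetric, $\Phi_j(0)=0$. Apply Lemma 3 to the pair of starting points $(d+n,d)$ with $\beta=0$, and to $(d,0)$ with $\beta=\alpha$. On Ω this gives
$$\|\Phi_j(d+n)\|_{(\tau_j)}\le C\big(\|n\|_K+\tau_j^{-\alpha}\big). \tag{25}$$
Applying it to $(d+n,0)$ with $\beta=0$ gives $\|\Phi_j(d+n)\|_K\le C\tau'^{-\gamma}\le\omega/2$.

*Step 4: conclusion.* Start (21) at $u_0=e_{T'+1}=d+n$ and drive it with the remaining observations. By the last bound, (23) and a union bound, we have $\max_j\|u_j\|_K\le\omega$ outside an event of probability $O(T^{-p})$ for every $p$. Outside that event, $u_j=e_{T'+1+j}$ for all $j\le T-T'$. The exceptional events are negligible by (11).

The iterates used in $\bar f_T$, including $f_{T+1}$, have $\tau_j\ge\tau/4$. Thus (23)–(25) bound the two errors by $C\tau^{-2r}$ and $C\tau^{-2\alpha}$. □

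**Proof of Theorem 3.** We identify linear functions with their coefficient vectors.

*Bounded τ.* Suppose $\tau\le\tau_*$, where $\tau_*\ge1$ is any constant. Let $\rho_{\mathcal X}$ be a point mass at $x$, with $|x|^2=\lambda=1/(2\tau_*)$. Run (2) with the same noise for the two targets $f_\rho(x)=\pm\lambda^r$. Since $|\psi'|\le1$, each step multiplies the distance between the two errors by at least $1-\eta\lambda$. The final distance is therefore at least $2\lambda^r(1-\tau\lambda)\ge\lambda^r$, and $\mathcal R_T(\eta)\ge\lambda^{2r}/4$. It remains to treat large τ.

*(a)* The idea is that fitting one input pushes a rare input into the flat part of the loss. Fitting a second input then moves it much further without resistance. Set
$$\delta_1=(4\log\tau)^{-\frac1{1-2r}},\quad\delta_2=\tau^{-1/2},\quad H_i=\tfrac14\delta_i^{2r-1},\quad q=\delta_1^4,$$
so that $H_1=\log\tau$ and $H_2=\frac14\tau^{1/2-r}$. Give mass $(1-q)/2$ to each of $x^{(1)}=(\delta_1,0,0)$ and $x^{(2)}=(0,\delta_2,0)$, and mass $q$ to $x^{(3)}=\frac12(1,1,1)$. Let
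$$f_\rho=H_1(1,0,-1)+H_2(0,1,-1).$$
Its values at the three points are $\delta_1^{2r}/4$, $\delta_2^{2r}/4$ and 0. By interpolation, the $i$th summand $f$ satisfies
$$\|L^{-r}f\|_\rho\le\|f\|_\rho^{1-2r}\|f\|_K^{2r}\le(\delta_iH_i)^{1-2r}(\sqrt2H_i)^{2r}\le\sqrt2/4.$$
Hence (5) holds with $B=1$.

Let $N_{t,i}$ count the draws of $x^{(i)}$ before time $t$, and put $V_t=\eta\sum_{j<t}|\psi_j|\mathbf 1\{x_j=x^{(3)}\}$. Draws of $x^{(3)}$ before time $t$ move each coordinate $f_{t,i}$ by a total of at most $V_t$. For $i=1,2$, a draw of $x^{(i)}$ multiplies $f_{t,i}-H_i$ by
$$1-\eta\delta_i^2\exp\big(-\delta_i^2(f_{t,i}-H_i)^2/2\sigma^2\big)\in[0,1].$$
As long as $V_t\le1$, it follows that $\delta_i|f_{t,i}-H_i|\le2$. With $c_1=e^{-2/\sigma^2}$, this gives
$$|f_{t,i}-H_i|\le H_ie^{-c_1\eta\delta_i^2N_{t,i}}+1\quad(i=1,2),\qquad|f_{t,3}|\le1. \tag{26}$$

Let $t_1=\lceil\delta_1^{-3}/\eta\rceil$, which is at most $T$ for large τ. We have $\mathbb EV_{t_1+1}\le\sigma\eta t_1q\le2\sigma\delta_1$. By the Markov and Chebyshev inequalities, for large τ the event
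$$V_{t_1+1}\le\tfrac12,\qquad N_{t_1+1,1}\ge t_1/4,\qquad N_{T+1,2}\ge T/4$$
has probability at least $\frac12$. On this event, if $t>t_1$ and $V_t\le1$, then (26) gives
$$f_t(x^{(3)})\ge\tfrac12\big(H_1(1-e^{-c_1/(4\delta_1)})-3\big)\ge\tfrac14\log\tau.$$
For large τ we have $\tau\sup_{u\ge\frac14\log\tau}\psi(u)\le\frac12$. Induction on $t$ therefore shows that $V_{T+1}\le1$. A final use of (26) gives
$$f_{T+1}(x^{(3)})\ge\tfrac12\big(H_2(1-e^{-c_1/4})-3\big)\ge cH_2.$$
Thus $\mathcal R_T(\eta)\ge cqH_2^2$, which is the stated bound. It tends to infinity with τ, so $\mathcal R_T(\eta)\ge c$ follows as well.

*(b) Large steps.* Suppose $\eta>\tau^{-2}$, that is, $\eta>T^{-2/3}$. Take a point mass at a unit vector and $f_\rho=0$, so that $e_t$ is a scalar. Put $v=\mathbb E\psi(\epsilon)^2>0$. Since ψ is 1-Lipschitz, $\operatorname{Var}\psi(u-\epsilon)\ge v/2-u^2$. Hence
$$\mathbb Ee_{t+1}^2\ge(1-2\eta)\mathbb Ee_t^2+\eta^2v/2.$$
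For $\eta\le\frac12$ this gives $\mathbb Ee_{T+1}^2\ge\frac14\eta v(1-e^{-2\tau})\ge cT^{-2/3}$. For $\eta\in[\frac12,1]$, the function $\mathbb E(u-\eta\psi(u-\epsilon))^2$ is continuous and positive in $(u,\eta)$, and it tends to infinity with $|u|$. It is therefore bounded below by a positive constant.

*Small steps.* Suppose $\eta\le\tau^{-2}$, so that $\tau\le T^{1/3}$. We show that the early nonlinear phase leaves an error in a direction that is corrected only slowly. Let $\delta^2=\theta/\tau$, with $\theta\le\frac12$ to be chosen. Give equal mass to $\frac13(2,\delta,0)$ and $\frac13(1,-2\delta,0)$. On their span, $L=\frac5{18}\operatorname{diag}(1,\delta^2)$. Take $f_\rho=-(5/18)^r(1,0,0)$, which satisfies (5) with $B=1$ for both exponents $r$ and 1.

Write $e_t=(3z_t,3\delta w_t,0)$. Then $z_1>0$ is a constant, $w_1=0$, and
$$\|e_t\|_\rho^2=\tfrac52(z_t^2+\delta^4w_t^2). \tag{27}$$
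The values of $e_t$ at the two points are $2z_t+\delta^2w_t$ and $z_t-2\delta^2w_t$. Consequently
$$z_{t+1}=z_t-\eta F(z_t)+\eta(\chi_t+\zeta_t),\qquad w_{t+1}=w_t+\eta D(z_t)+\eta(\chi_t'+\zeta_t'), \tag{28}$$
where
$$F(z)=\frac{2h(2z)+h(z)}{18},\qquad D(z)=\frac{2h(z)-h(2z)}{18}.$$
Here $|\chi_t|,|\chi_t'|\le\delta^2|w_t|$, and $\zeta_t,\zeta_t'$ are martingale differences bounded by σ. For Gaussian noise, $h(u)=au\,e^{-u^2/(2+2\sigma^2)}$, so $D(z)>0$ for $z>0$. By (9), $|D(z)|\le Cz^2$.

Apply Proposition 2 with $r=1$ at each horizon $t$ with $\eta t\ge1$, and (11) at the others. This gives $\mathbb E|D(z_{t+1})|\le C\tau_t^{-2}$ for $0\le t\le T$, uniformly in θ. By (28), $W=\max_{t\le T+1}\mathbb E|w_t|$ satisfies $W\le C+\sigma\sqrt{\eta\tau}+\theta W$. Thus $W\le C$. For any $1\le S\le\tau-1$, it follows that
$$\mathbb Ew_{T+1}\ge\eta\sum_{\eta(t-1)\le S}\mathbb ED(z_t)-C/S-C\theta. \tag{29}$$

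Define $\bar z_1=z_1$ and $\bar z_{t+1}=\bar z_t-\eta F(\bar z_t)$. Since $0\le F(z)\le5z/18$ for $z\ge0$, all $\bar z_t$ are positive, and $\bar z_t\in[z_1/2,z_1]$ when $\eta(t-1)\le1$. Hence
$$\eta\sum_{\eta(t-1)\le S}D(\bar z_t)\ge c_0:=\min_{[z_1/2,z_1]}D>0.$$
The functions $F$ and $D$ are 1-Lipschitz. For $\eta(t-1)\le S$, Gronwall's inequality gives
$$\mathbb E|z_t-\bar z_t|\le e^S\big(\sigma\sqrt{\eta S}+SW\delta^2\big),$$
which is $O(1/\tau)$ for fixed $S$. Choose $S$ large, then θ small, and then $\tau_*$ large. Now (29) gives $\mathbb Ew_{T+1}\ge c_0/4$. By (27),
$$\mathcal R_T(\eta)\ge c\delta^4=c\theta^2\tau^{-2}\ge c\theta^2T^{-2/3}.\qquad\square$$

## Appendix A. Useful Lemmas

**Lemma A1.** *For $\beta\ge0$, $j\ge0$ and $0\le\lambda\le1$, we have $\lambda^\beta(1-a\eta\lambda)^j\le C\tau_j^{-\beta}$, where $C$ depends only on β and μ. In particular, $\|L^\beta P^j\|\le C\tau_j^{-\beta}$.*

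**Proof.** The left side is at most 1. For $\beta,j>0$ it is also at most $\sup_{\lambda>0}\lambda^\beta e^{-a\eta j\lambda}=(\beta/(ea\eta j))^\beta$. □

**Lemma A2.** *Let $0<\eta\le1$.*

*(a) If $0\le\beta\le\frac12$, $\beta'\ge\beta$ and $(\beta,\beta')\ne(\frac12,\frac12)$, then $\eta\sum_{i=0}^{j-1}\tau_{j-1-i}^{-1/2}\tau_i^{-1/2-\beta'}\le C_{\beta,\beta'}\tau_j^{-\beta}$.*

*(b) If $0\le q\le1$, then $\eta\sum_{i=0}^{j-1}\tau_{j-1-i}^{-1}\tau_i^{-q}\le4\tau_j^{-q}\log(e\tau_j)$.*

**Proof.** In every term, either $\tau_i\ge\tau_j/2$ or $\tau_{j-1-i}\ge\tau_j/2$. Split the sum accordingly, replace the large quantity by $\tau_j/2$, and use $\eta\sum_{i<j}\tau_i^{-p}\le1+\int_1^{\tau_j}u^{-p}du$. In (a), the two parts are at most $C\tau_j^{-\beta'}$ and $C\tau_j^{-\beta}$. In (b), each part is at most $2\tau_j^{-q}\log(e\tau_j)$. □

The next lemma is a special case of the Rosenthal–Burkholder inequality in Hilbert space [21, Theorem 4.1].

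**Lemma A3.** *Let $(D_j)$ be a finite martingale difference sequence in a separable Hilbert space, with $\|D_j\|\le b$ and $\sum_j\mathbb E_{j-1}\|D_j\|^2\le v$ almost surely. Then $\mathbb E\|\sum_jD_j\|^p\le C_p(v+b^2)^{p/2}$ for all $p\ge2$.*

**Lemma A4.** *If ε is symmetric and unimodal, then (6) holds for every $\sigma>0$. If ε is only symmetric, then (6) holds for all σ above a threshold that depends on $B$ and the law of ε.*

**Proof.** In the first case, Khinchine's representation gives $\epsilon=ZU$ in law, where $U$ is uniform on $[-1,1]$ and $Z\ge0$ is independent of $U$. Integrating over $U$,
$$\frac{h(u)}u=e^{-u^2/2\sigma^2}\,\mathbb E\Big[e^{-Z^2/2\sigma^2}\,\frac{\sinh(uZ/\sigma^2)}{uZ/\sigma^2}\Big]\ge e^{-u^2/2\sigma^2}\,\mathbb Ee^{-Z^2/2\sigma^2}.$$
In the second case, $h(0)=0$ and $\sup|h'-\psi'|\le2\mathbb E\min\{1,|\epsilon|/\sigma\}$, which tends to 0 as $\sigma\to\infty$. For $\sigma\ge B+1$ we have $R\le6\sigma$. Hence $h(u)/u\ge e^{-18}-o(1)$ uniformly on $0<|u|\le R$. □

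**Lemma A5.** *Let $\epsilon\sim N(0,1)$, $r\ge\frac12$ and $0<s\le1$. Over all kernels, distributions and adversaries satisfying (5), (7) and (8) with $C_s=1$, the worst-case expected squared errors of any estimator in $\|\cdot\|_\rho$ and $\|\cdot\|_K$ are at least*
$$c\big(T^{-\frac{2r}{2r+s}}+\nu^{\frac{4r}{2r+1}}\big)\qquad\text{and}\qquad c\big(T^{-\frac{2r-1}{2r+s}}+\nu^{\frac{4r-2}{2r+1}}\big),$$
*respectively, where $c>0$ depends only on $r,s,B$. The terms in ν are omitted when $\nu=0$.*

**Proof.** Put $b=\min\{B,\frac12\}$. Take $N=\lceil T^{s/(2r+s)}\rceil$ equally likely points and $K(x,x')=N^{1-1/s}\mathbf 1\{x=x'\}$. Then $L=N^{-1/s}I$, and (8) holds. Every target with values $\pm bN^{-r/s}$ satisfies (5). Two such targets that differ in one sign give sample laws with Kullback–Leibler divergence $2b^2TN^{-1-2r/s}\le\frac12$. Assouad's lemma [22] gives the lower bounds $cN^{-2r/s}$ and $cN^{-(2r-1)/s}$.

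For the terms in ν, let a point $x^*$ have mass $p=\nu^{2/(2r+1)}$, with $K(x^*,x^*)=1$ and $K=0$ elsewhere. Then (8) holds, and the targets 0 and $bp^{r-1/2}\mathbf 1_{x^*}$ satisfy (5). Their one-observation laws are within total variation distance $bp^{r+1/2}\le\nu$. By a maximal coupling of the responses, an adversary satisfying (7) can turn one law into the other, so the targets are indistinguishable. Their squared distances in the two norms are $b^2p^{2r}$ and $b^2p^{2r-1}$. □

## References

1. Wang, B.; Hu, T. Online gradient descent for kernel-based maximum correntropy criterion. *Entropy* **2019**, *21*, 644.
2. Guo, Z.C.; Christmann, A.; Shi, L. Optimality of robust online learning. *Found. Comput. Math.* **2024**, *24*; arXiv:2304.10060.
3. Liu, W.; Pokharel, P.P.; Principe, J.C. Correntropy: Properties and applications in non-Gaussian signal processing. *IEEE Trans. Signal Process.* **2007**, *55*, 5286–5298.
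4. Feng, Y.; Huang, X.; Shi, L.; Yang, Y.; Suykens, J.A.K. Learning with the maximum correntropy criterion induced losses for regression. *J. Mach. Learn. Res.* **2015**, *16*, 993–1034.
5. Guo, Z.C.; Hu, T.; Shi, L. Gradient descent for robust kernel-based regression. *Inverse Probl.* **2018**, *34*, 065009.
6. Ying, Y.; Pontil, M. Online gradient descent learning algorithms. *Found. Comput. Math.* **2008**, *8*, 561–596.
7. Mei, S.; Bai, Y.; Montanari, A. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* **2018**, *46*, 2747–2774.
8. Caponnetto, A.; De Vito, E. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* **2007**, *7*, 331–368.
9. Chen, M.; Gao, C.; Ren, Z. A general decision theory for Huber's ε-contamination model. *Electron. J. Stat.* **2016**, *10*, 3752–3774.
10. Feng, Y.; Ying, Y. Learning with correntropy-induced losses for regression with mixture of symmetric stable noise. *Appl. Comput. Harmon. Anal.* **2020**, *48*, 795–810.
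11. Wen, H.; Betken, A.; Koolen, W. On the robustness of kernel ridge regression using the Cauchy loss function. *arXiv* **2025**, arXiv:2503.20120.
12. Bai, J.; Christmann, A.; Shi, L. Truncated kernel stochastic gradient descent with general losses and spherical radial basis functions. *arXiv* **2025**, arXiv:2510.04237.
13. Pesme, S.; Flammarion, N. Online robust regression via SGD on the ℓ1 loss. *arXiv* **2020**, arXiv:2007.00399.
14. Dieuleveut, A.; Bach, F. Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.* **2016**, *44*, 1363–1399.
15. Li, B.; Wang, Z.; Chen, F.; Zhao, S.; Zheng, R.; Wu, L. Optimal learning rate schedules under functional scaling laws: Power decay and warmup-stable-decay. *arXiv* **2026**, arXiv:2602.06797.
16. Zhao, P.; Wan, Z. Robust nonparametric regression under poisoning attack. *arXiv* **2023**, arXiv:2305.16771.
17. Li, Y.; Neykov, M. Minimaxity in robust nonparametric regression: From heavy-tailed to sub-Gaussian assumptions. *arXiv* **2026**, arXiv:2611.17744.
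18. Da Prato, G.; Debussche, A. Two-dimensional Navier–Stokes equations driven by a space-time white noise. *J. Funct. Anal.* **2002**, *196*, 180–210.
19. Fujita, H.; Kato, T. On the Navier–Stokes initial value problem. I. *Arch. Ration. Mech. Anal.* **1964**, *16*, 269–315.
20. Efron, B.; Stein, C. The jackknife estimate of variance. *Ann. Statist.* **1981**, *9*, 586–596.
21. Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **1994**, *22*, 1679–1706.
22. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
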